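# MONOTONICITY CLASSIFIES STABILIZER ANNEALING IN ADAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of Adam with different memories and annealed stabilizers can stay a bounded distance apart while each diverges on several scales. Must all of those scales be computed to decide when this happens? For full-batch Adam on separable linear data with small fixed steps, Anonymous (2027) proved that the difference of two trajectories is bounded exactly when it converges, and exactly when an effective rate $r$ and shape $\Lambda$ agree. That proof expands each trajectory through a hierarchy of iterated logarithms. We give a shorter, self-contained proof with the same hypotheses and conclusions. A descent inequality makes the deviations from equilibrium square summable. Both moment filters then telescope, so every run follows a convex flow determined by $(r,\Lambda)$, up to integrable error. Monotonicity of the exponential forces the difference of two such solutions to converge. The hierarchy is not needed, and it can be recovered afterwards from the same comparison lemma.

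## 1 Introduction

On separable data, Adam's gradients vanish while its parameters diverge. If the stabilizer in the denominator decays exponentially, it competes with the gradient at all times, and the moment filters affect the outcome. Anonymous (2027) showed that two numbers, a rate $r$ and a shape $\Lambda$, describe this effect completely. In their prescribed clocks, two runs differ by a convergent vector if these numbers agree, and they drift apart otherwise.

The original proof determines each trajectory up to $o(1)$ and then subtracts. Degenerate margin geometry makes this laborious. Tight rows with zero multiplier can generate $\log\log s$ and slower terms, and each level requires its own reduction and remainder estimate. The classification, however, concerns only the difference of two runs. We estimate that difference directly.

**From Adam to a common flow.** A scalar induction bounds the risk by a multiple of the stabilizer. One summed descent inequality then shows that the normalized state approaches equilibrium in $\ell^2$. No pointwise rate is required: quadratic errors are summable, and the linear errors caused by memory telescope. What remains is a forced gradient flow that depends on the run only through $(r,\Lambda)$.

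**From the common flow to equivalence.** In the difference of two solutions, each margin row exerts a force opposing the difference in its own margin. This keeps the difference bounded. Because there are finitely many rows, it also makes the difference converge. This step treats all tight rows alike, whatever their multipliers. Table 1 summarizes the changes.

Table 1: Tools used in the two proofs.

| Task | Anonymous (2027) | This paper |
|---|---|---|
| Control from initialization | Continuous-time limit, Hoffman bound, continuity of a selected multiplier, finite subcover, shadowing (Appendices C–D there) | Scalar induction and summed descent (Lemmas 8–9) |
| Summable remainder | Implicit equilibrium branch, local contraction, weak-mass bootstrap (Appendices E–F there) | Telescoping (Appendix E) |
| Convergent difference | Recursive elimination of every iterated logarithm (Appendix I there) | Row-wise comparison (Lemma 3) |

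## 2 Related Work

**Stabilizer annealing.** The theorem, effective coordinates, clock and selector programs are due to Anonymous (2027), whose proof is the only earlier one we know. We reuse and reprove several of its elementary steps: the normalized recurrence, the reverse-triangle bound for the second moment, and the separation argument for weak rows. Lemma 8 adapts its continuous-time risk inequality to the actual iterates, and Lemma 9 keeps its idea of absorbing filter lag into dissipation. The Burg selector originates in the memoryless analysis of Wang et al. (2026). Along a trajectory, our descent potential is their Kullback–Leibler potential up to normalization.

**Residuals and momentum.** Soudry et al. (2018) bound the squared distance from gradient descent to an explicit logarithmic path, with iterated logarithms on degenerate data. Our test paths follow their method. Wang et al. (2022) treat momentum by proving square summability first and bounding the residual second. We use the same order. Absorbing momentum into a shifted iterate is standard (Ghadimi et al., 2015), and we apply it to both filters. Moment tracking and descent estimates related to Lemma 8 appear in Zhang et al. (2024) and Fan and Szepesvári (2026), for zero or constant stabilizers and decreasing steps.

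**Convergence with finitely many directions.** Lemma 3 is related to convergence theorems for unrestricted products of projections (Amemiya and Ando, 1965; Güntürk and Thao, 2019) and for symmetric consensus dynamics (Hendrickx and Tsitsiklis, 2013). Its proof is a local quasi-Fejér argument (Combettes, 2001). None of these results is assumed below.

## 3 Problem Setup

Let finitely many margin rows $z_i\in\mathbb R^d$ form a matrix $Z$, with weights $\omega_i>0$ and $\gamma=\max_{\|u\|_\infty\le1}\min_i z_i^\top u>0$. The risk is

$$R(w)=\sum_i\omega_ie^{-z_i^\top w}\qquad\text{or}\qquad R(w)=\sum_I\omega_I\log\Big(1+\sum_{i\in I}e^{-z_i^\top w}\Big).$$

In the second form, the groups $I$ partition the rows and $\omega_i=\omega_I$ for $i\in I$. This covers logistic loss and native softmax. The rows, weights and loss constitute the *learning problem*.

Adam (Kingma and Ba, 2015) starts at $w_1$ with $m_0=v_0=0$. For a step $\eta>0$, a memory pair $(\beta_1,\beta_2)\in[0,1)^2$ and $g_t=\nabla R(w_t)$, it computes coordinatewise

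$$\begin{aligned}m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,& v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\ w_{t+1}&=w_t+\eta h_t,& h_t&=-\frac{m_t/C_{1,t}}{\sqrt{v_t/C_{2,t}}+\epsilon_t}.\end{aligned}\tag{1}$$

The bias convention is $C_{n,t}=1$ or $C_{n,t}=1-\beta_n^t$. With $\epsilon_0,s_0>0$, the stabilizer is

$$\epsilon_t=\epsilon_0e^{-kS_t}(1+S_t/s_0)^\lambda,\qquad S_t=\eta(t-1).\tag{2}$$

For $n=1,2$ put $\rho_n=\beta_ne^{nk\eta}$, which is below one for small steps. Set $A_n=(1-\beta_n)/(1-\rho_n)$ and $\kappa_n=\rho_n/(1-\rho_n)$. The effective coordinates and clock are given by

$$\sigma=\frac{A_1}{\sqrt{A_2}},\qquad \sigma'=\partial_k\sigma=\sigma\eta(\kappa_1-\kappa_2),\qquad r=\frac k\sigma,\qquad \Lambda=\lambda(1-r\sigma'),\tag{3}$$

$$s_t=\sigma S_t-\lambda\sigma'\log(1+S_t/s_0)\qquad(t\ge1).\tag{4}$$

The clock is eventually increasing. On that tail, $W(s)$ interpolates the nodes $(s_t,w_t)$ linearly.

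For $0<r<\gamma$, the leading selector is

$$u=u_r=\operatorname*{arg\,min}_{Zx\ge r\mathbf 1,\ \|x\|_\infty<1}B(x),\qquad B(x)=\sum_j\big[-|x_j|-\log(1-|x_j|)\big].\tag{5}$$

Write $q=\nabla B(u)$, $H=\operatorname{Diag}(1-|u|)^{-2}$ and $T=\{i:z_i^\top u=r\}$. A *multiplier* is a vector $p\ge0$ supported on $T$ with $Z^\top p=q$. Let $J$ be the union of the supports of all multipliers. The logarithmic selector is

$$c_{r,\Lambda}=\operatorname*{arg\,min}_c\tfrac12c^\top Hc\quad\text{subject to}\quad Z_Jc=-\Lambda\mathbf 1,\quad Z_{T\setminus J}\,c\ge(1-\Lambda)\mathbf 1.\tag{6}$$

Lemma 6 shows that both selectors are well defined.

## 4 Theory

We state the classification first. We then give the reduction and comparison results from which it follows, and finish with the full expansion as a by-product.

### 4.1 Complete trajectory equivalence

**Theorem 1** (Classification and drift; Anonymous, 2027, Theorem 1)**.** *Fix the learning problem. To each memory pair and each compact set*

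$$\mathcal K\subset\mathbb R^d\times(0,\gamma)\times\mathbb R\times(0,\infty)^2$$

*of configurations $(w_1,k,\lambda,s_0,\epsilon_0)$, one can assign $\eta_0>0$ with the following property. Call a run eligible if its configuration lies in such a set and $0<\eta<\eta_0$. Let $a,b$ be eligible runs, possibly with different steps, memories, bias conventions and configurations. Then $D=W_a-W_b$ satisfies*

$$(r_a,\Lambda_a)=(r_b,\Lambda_b)\iff D(s)=O(1)\iff D(s)\text{ has a finite limit}.\tag{7}$$

*This limit can be nonzero. For unmatched coordinates,*

$$\begin{aligned}D(s)/s&\to u_{r_a}-u_{r_b}\ne0&&\text{if }r_a\ne r_b,\\ D(s)/\log s&\to c_{r,\Lambda_a}-c_{r,\Lambda_b}\ne0&&\text{if }r_a=r_b=r,\ \Lambda_a\ne\Lambda_b.\end{aligned}\tag{8}$$

As in the original, rows may be redundant or degenerate, coordinates of $q$ may vanish, and no relation between $\beta_1$ and $\beta_2$ is imposed.

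### 4.2 A common flow and row-wise comparison

The rate determines the convex function

$$f(x)=q^\top x+\sum_{i\in T}\omega_ie^{-z_i^\top x}.$$

Function spaces below refer to a tail $[s_*,\infty)$, and differential equations hold almost everywhere.

**Theorem 2** (Common flow)**.** *Every eligible run admits a continuous piecewise-linear path $X$ and a step function $\bar X$ such that*

$$X'=-H^{-1}\nabla f(\bar X)+\frac{\Lambda u}{rs}+E,\qquad E\in L^1,\tag{9}$$

$$\nabla f(\bar X)\in L^2,\qquad X-\bar X\in L^2,\qquad X-\bar X\to0.\tag{10}$$

*Moreover, $W(s)-X(s)-\big(s-\frac\Lambda r\log s\big)u$ converges.*

The discrepancy $X-\bar X$ carries both the filter lag and the discretization. The next lemma tolerates such a discrepancy.

**Lemma 3** (Row-wise comparison)**.** *Let $Y$ be locally absolutely continuous, and let $\bar Y$ and the scalars $a_i$ be measurable and locally bounded. Suppose that*

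$$HY'=\sum_{i\in T}a_iz_i+E,\qquad E\in L^1,\qquad \sum_{i\in T}a_iz_i\in L^2,$$

*and that $Y-\bar Y$ belongs to $L^2$ and tends to zero. Assume $a_i\,z_i^\top\bar Y\le b$ for every $i$, where $b\ge0$ is locally integrable. Then $\|Y(s)\|^2=O\big(1+\int_{s_*}^sb\big)$. If $b\in L^1$, then $Y$ converges.*

Comparing a run with an explicit logarithmic path gives the drift coefficients.

**Proposition 4** (Two leading orders)**.** *Every eligible run satisfies*

$$W(s)=su_r+c_{r,\Lambda}\log s+O\big(\sqrt{\log s}\big).\tag{11}$$

These three statements are proved in Appendices B–F.

*Proof of Theorem 1.* Suppose the coordinates match. The two runs then share $f$, $H$ and the forcing $\Lambda u/(rs)$. Subtract their equations (9) and put

$$Y=X_a-X_b,\qquad \bar Y=\bar X_a-\bar X_b,\qquad a_i=\omega_i\big(e^{-z_i^\top\bar X_a}-e^{-z_i^\top\bar X_b}\big).$$

Since $e^{-x}$ is decreasing, $a_i\,z_i^\top\bar Y\le0$. By (10), Lemma 3 applies with $b=0$. Thus $Y$ converges, and the last assertion of Theorem 2 shows that $D$ converges.

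If the coordinates differ, (11) gives the limits in (8). They are nonzero because $\min_iz_i^\top u_r=r$, and because $z_i^\top c_{r,\Lambda}=-\Lambda$ on the nonempty set $J$ (Lemma 6). Hence $D$ is unbounded, which completes (7).

For a nonzero limit, take the single row $z=(1,0)$, as in Anonymous (2027). Adam never moves the second coordinate. Two runs that differ only in that coordinate of $w_1$ therefore have a constant nonzero difference. □

### 4.3 The hierarchy as a consequence

A more accurate test path recovers the expansion on which the original proof rests. Put $L_0(s)=s$ and $L_{j+1}=\log L_j$.

**Proposition 5** (Full expansion; Anonymous, 2027, Theorem 3)**.** *Every eligible run satisfies*

$$W(s)=su_r+c_{r,\Lambda}\log s+\sum_{j=2}^Mc_jL_j(s)+w_\infty+o(1).\tag{12}$$

*The finite depth $M$ and the vectors $c_j$ depend only on $(r,\Lambda)$ and the learning problem.*

The proof is in Appendix G. It plays no part in Theorem 1.

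## 5 Discussion and Limitations

Our contribution is the proof, and the scope of the classification is unchanged. It concerns deterministic full-batch updates, separable linear data and the schedules (2). The step threshold is uniform on compact configuration sets and, as in the original, is not evaluated numerically. Anonymous (2027) also proves pointwise asymptotics for individual updates and normalized atoms, and criteria for relative risk. Those are separate results, which we neither use nor reprove.

## 6 Conclusion

Equivalence of annealed Adam trajectories can be decided without resolving their slow divergent terms. Square summability reduces each run to a flow indexed by $(r,\Lambda)$, and row-wise monotonicity compares any two solutions of that flow.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been refereed or machine-checked.

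## A Proof Guide and Conventions

Appendix B collects elementary estimates. Appendices C–E prove Theorem 2, and Appendix F proves Lemma 3 and Proposition 4. Beyond calculus, we use only Farkas' lemma and the KKT conditions for linear constraints.

Fix the learning problem, a memory pair and a compact set $\mathcal K$. **Constants $C$ depend only on these objects, and never on $\eta$ or $t$. Constants in $O(\cdot)$ may depend on the run, including its step.** We write $\Delta a_t=a_{t+1}-a_t$, $\|x\|_H^2=x^\top Hx$ and $\underline\omega=\min_i\omega_i$. The map $\psi(x)=x/(1+|x|)$ acts coordinatewise.

Put $\tau=\sigma\eta$ and $\delta_t=\lambda\log\frac{s_0+S_{t+1}}{s_0+S_t}$. Then

$$\frac{\epsilon_t}{\epsilon_{t+1}}=e^{k\eta-\delta_t},\qquad \Delta s_t=\tau\big(1-(\kappa_1-\kappa_2)\delta_t\big),\qquad|\delta_t|\le C\eta,\qquad\delta_t=\frac\lambda t+O(t^{-2}).\tag{13}$$

Fix $\theta$ with $\max(\beta_1,\sqrt{\beta_2})<\theta<1$. We take $\eta$ small enough that $\max(\rho_1,\sqrt{\rho_2})e^{|\delta_t|}\le\theta$, that $\eta\gamma<1$, and that $r$ stays in a compact subset of $(0,\gamma)$. Then $1\le A_n\le C$, $\kappa_n\le C$ and $|\sigma-1|\le C\eta$. Lemmas 8 and 9 add finitely many restrictions of the form $C\eta\le1$. Together, these restrictions define $\eta_0$.

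## B Static Estimates and Normalized Moments

**The loss.** Let $l_i$ be the unweighted logarithmic loss of the group containing row $i$, with $l_i=0$ for exponential loss. Then $-\nabla R=\sum_i\pi_iz_i$, where $\pi_i=\omega_ie^{-z_i^\top w-l_i}$, and $0\preceq\nabla^2R\preceq\sum_i\pi_iz_iz_i^\top$. A group with loss $l$ has $\sum_{i\in I}\pi_i=\omega_I(1-e^{-l})$, and $l/(1+l)\le1-e^{-l}\le l$. Pairing with a maximum-margin vector gives $\|\nabla R\|_1\ge\gamma\sum_i\pi_i$. For every covered loss, therefore,

$$0\le l_i\le R/\underline\omega,\qquad\|\nabla R\|+\|\nabla^2R\|\le CR,\qquad\|\nabla R\|_1\ge\frac{\gamma R}{1+R/\underline\omega}.\tag{14}$$

**Lemma 6** (Static geometry)**.** *Let $0<r<\gamma$.*

1. *Program (5) has a unique solution, with $\psi(q)=u$ and $H=\operatorname{Diag}(1+|q|)^2$. The vector $q$ is bounded on compact sets of rates. The set $J$ is nonempty, so $\min_iz_i^\top u=r$.*
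2. *Program (6) is feasible, and hence has a unique solution.*
3. *There are a vector $x^0$ and a multiplier $p$ with $p_i=\omega_ie^{-z_i^\top x^0}$ for all $i\in J$.*

*Proof.* The barrier is strictly convex and $C^1$, and it diverges at the boundary of the cube. Since $r<\gamma$, program (5) is feasible. It therefore has a unique solution, and the KKT conditions supply a multiplier. The two identities follow from $\nabla B(u)=u/(1-|u|)$. The value $B(u_r)$ is nondecreasing in $r$, which keeps $u_r$ away from the boundary on compact sets of rates. Finally, $u\ne0$ gives $q\ne0$, so $J\ne\varnothing$.

By averaging, choose a multiplier $\bar p$ that is positive on all of $J$. Suppose no $x$ satisfies $Z_Jx=0$ and $Z_{T\setminus J}\,x\ge\mathbf 1$. Farkas' lemma then gives $\nu$ supported on $T$, with $Z^\top\nu=0$, whose restriction to $T\setminus J$ is nonnegative and nonzero. Adding a small positive multiple of $\nu$ to $\bar p$ contradicts the definition of $J$. So such an $x$ exists, and $x-\Lambda u/r$ is feasible for (6).

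The function $\sum_{i\in J}(\omega_ie^{-z_i^\top x}+\bar p_iz_i^\top x)$ is coercive in $Z_Jx$, so it has a minimizer $x^0$. Stationarity reads $\sum_{i\in J}\omega_ie^{-z_i^\top x^0}z_i=q$, which proves part 3. □

**The moments.** Define

$$G_t=-\frac{\sqrt{A_2}\,g_t}{\epsilon_t},\qquad\alpha_t=-\frac{m_t}{\sigma\epsilon_t},\qquad\zeta_t=\frac{\sqrt{v_t}}{\epsilon_t},\qquad e_t=\|\alpha_t-G_t\|+\big\|\zeta_t-|G_t|\big\|.$$

In these variables, the moment updates in (1) read

$$\alpha_{t+1}=\rho_1e^{-\delta_t}\alpha_t+(1-\rho_1)G_{t+1},\qquad\zeta_{t+1}^2=\rho_2e^{-2\delta_t}\zeta_t^2+(1-\rho_2)G_{t+1}^2.\tag{15}$$

Without bias correction, $h_t/\sigma=\alpha_t/(1+\zeta_t)$. Bias correction multiplies each coordinate by a factor in $[\sqrt{C_{2,t}},1/C_{1,t}]$, which is within $C\theta^t$ of one.

**Lemma 7** (Filter lag)**.** *We have $e_1\le2\|G_1\|$ and*

$$e_{t+1}\le\theta e_t+2\|G_{t+1}-e^{-\delta_t}G_t\|,\tag{16}$$

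$$\|h_t/\sigma-\psi(G_t)\|\le e_t+C\theta^t(e_t+\|G_t\|).\tag{17}$$

*Proof.* The initial bound follows from $\alpha_1=(1-\rho_1)G_1$ and $\zeta_1=\sqrt{1-\rho_2}\,|G_1|$. In each coordinate, (15) and the reverse triangle inequality in $\mathbb R^2$ give

$$\alpha_{t+1}-G_{t+1}=\rho_1(e^{-\delta_t}\alpha_t-G_{t+1}),\qquad\big|\zeta_{t+1}-|G_{t+1}|\big|\le\sqrt{\rho_2}\,\big|e^{-\delta_t}\zeta_t-|G_{t+1}|\big|.$$

Adding and subtracting $e^{-\delta_t}G_t$ and $e^{-\delta_t}|G_t|$, respectively, proves (16). For (17), use $|\alpha/(1+\zeta)-\psi(G)|\le|\alpha-G|+\big|\zeta-|G|\big|$ and the bound on the bias factor. □

## C A Uniform Risk Bound

**Lemma 8** (The risk keeps pace with the stabilizer)**.** *For all sufficiently small $\eta$, uniformly on $\mathcal K$, we have $R(w_t)\le C\epsilon_t$ and $\|h_t\|\le C$ for every $t$.*

*Proof.* Write $R_t=R(w_t)$. Assume inductively that $R_t\le K\epsilon_t$ for $t\le N$, where $K$ will be chosen at the end. Constants $C_K$ may also depend on $K$, while constants $C$ do not.

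**1. One-step descent.** For $t\le N$, (14) gives $\|G_t\|\le C_K$, and Lemma 7 gives $\|h_t\|\le C_K$. Take $C_K\eta\le1$. Since $\log R$ is Lipschitz by (14), we have $\|\nabla^2R\|\le C_K\epsilon_t$ on the segment $[w_t,w_{t+1}]$. Together with (13), this yields $\|G_{t+1}-e^{-\delta_t}G_t\|\le C_K\eta$. A second use of Lemma 7 gives

$$\|h_t-\psi(G_t)\|\le C_K(\eta+\theta^t).$$

The scalar inequality $x\psi(x)\ge|x|-1$ implies $-g_t^\top\psi(G_t)\ge\|g_t\|_1-d\epsilon_t$. By Taylor's formula,

$$R_{t+1}\le R_t-\eta\|g_t\|_1+\eta d\epsilon_t+C_K\eta(\eta+\theta^t)\epsilon_t.$$

Taking $C_K\eta\le1$ again and using (14), we obtain for $t\le N$

$$R_{t+1}\le R_t^-+b_t\epsilon_t,\qquad R_t^-=R_t-\frac{\eta\gamma R_t}{1+R_t/\underline\omega}>0,\qquad b_t=(d+1)\eta+\theta^t.\tag{18}$$

This inequality no longer contains $K$.

**2. Closing the induction.** Since $\epsilon_t\le Ce^{-S_t/C}$, we have $\sum_tb_t\epsilon_t\le C$. Both sides of (18) are therefore at most $C$.

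The function $\Psi(x)=xe^{x/\underline\omega}$ is increasing on $[0,\infty)$ and Lipschitz on bounded intervals. Its logarithm is concave, with derivative $(1+x/\underline\omega)/x$, so $\Psi(R_t^-)\le e^{-\eta\gamma}\Psi(R_t)$. Hence

$$\Psi(R_{t+1})\le e^{-\eta\gamma}\Psi(R_t)+Cb_t\epsilon_t.$$

Fix $\gamma'<\gamma$ larger than every rate $k$ in $\mathcal K$. By (2), $\epsilon_t\le Ce^{\gamma'\eta(N+1-t)}\epsilon_{N+1}$ for $t\le N$. Unrolling the recursion gives

$$\frac{R_{N+1}}{\epsilon_{N+1}}\le\frac{\Psi(R_{N+1})}{\epsilon_{N+1}}\le C+C\sum_{t=1}^Ne^{-(\gamma-\gamma')\eta(N-t)}b_t\le K_0,$$

where $K_0$ is independent of $K$, $N$ and $\eta$. Choose $K=\max\{K_0,\max_{\mathcal K}R_1/\epsilon_1\}$, and then restrict $\eta$ as in Step 1. The induction closes. □

## D Square Summability

We pass to a frame that moves with the stabilizer:

$$\hat\epsilon_t=\frac{\epsilon_te^{\kappa_2\delta_t}}{\sqrt{A_2}},\qquad x_t=w_t+\frac ur\log\hat\epsilon_t,\qquad y_{i,t}=\frac{\omega_ie^{-z_i^\top w_t}}{\hat\epsilon_t},\qquad Q_t=Z^\top y_t.$$

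The factor $e^{\kappa_2\delta_t}$ will cancel a second-moment term in Appendix E. Lemma 8, (13) and (14) give

$$\|y_t\|_1\le C,\qquad\|\Delta x_t\|\le C\eta,\qquad G_t=e^{\kappa_2\delta_t}Q_t+O(\epsilon_t).\tag{19}$$

**Lemma 9** (Finite dissipation)**.** *For all sufficiently small $\eta$, uniformly on $\mathcal K$, the sequences $\Delta x_t$, $e_t$ and $Q_t-q$ belong to $\ell^2$. For $i\notin T$, the sequence $y_{i,t}$ belongs to $\ell^1$.*

*Proof.* Since $\Delta\log\hat\epsilon_t=-r\tau+O(1/t)$, the sequence $\hat\epsilon_t$ decreases from some index $t_0$ onward. We work with $t\ge t_0$. By (17), (19) and $u=\psi(q)$,

$$\Delta x_t=\tau\big(\psi(Q_t)-\psi(q)+\xi_t\big),\qquad\|\xi_t\|\le e_t+O(1/t).$$

Both $Q_t$ and $q$ are bounded by $C$. The mean value theorem therefore gives a diagonal matrix $M_t$, with diagonal entries in $[1,C]$, such that

$$Q_t-q=M_t(\Delta x_t/\tau-\xi_t).\tag{20}$$

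**1. Lag controls dissipation.** Put $\varsigma_i=z_i^\top u/r-1\ge0$ and

$$F_t(x)=q^\top x+\sum_i\omega_i\hat\epsilon_t^{\,\varsigma_i}e^{-z_i^\top x}.$$

At $x_t$, the $i$th summand equals $y_{i,t}$, so $\nabla F_t(x_t)=q-Q_t$. By (19), the Hessian is bounded by $C$ on $[x_t,x_{t+1}]$. Also $F_t\ge f$, and $f(x)=\sum_{i\in T}(\omega_ie^{-z_i^\top x}+p_iz_i^\top x)$ is bounded below.

Advancing the index of the potential lowers it by

$$\begin{aligned}\iota_t=F_t(x_{t+1})-F_{t+1}(x_{t+1})&=\sum_i\big(y_{i,t}e^{-z_i^\top\Delta x_t}-y_{i,t+1}\big)\\&=\sum_iy_{i,t+1}\big[(\hat\epsilon_t/\hat\epsilon_{t+1})^{\varsigma_i}-1\big].\end{aligned}\tag{21}$$

The two sums agree term by term, and every term is nonnegative. By (20) and Young's inequality,

$$(Q_t-q)^\top\Delta x_t\ge\frac{\|\Delta x_t\|^2}{2\tau}-C\tau\|\xi_t\|^2.$$

Set $\mathcal E_t=\|\Delta x_t\|^2+\iota_t$. For small $\eta$, Taylor's formula now gives

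$$\begin{aligned}F_{t+1}(x_{t+1})-F_t(x_t)&\le-\iota_t-(Q_t-q)^\top\Delta x_t+C\|\Delta x_t\|^2\\&\le-\mathcal E_t+C\tau e_t^2+O(t^{-2}).\end{aligned}\tag{22}$$

**2. Dissipation controls lag.** The first sum in (21) shows that $\iota_t\le C$ and $\|\Delta y_t\|_1\le C\|\Delta x_t\|+\iota_t$. Thus $\|\Delta Q_t\|^2\le C\mathcal E_t$. Equations (16) and (19) give $e_{t+1}\le\theta e_t+2\|\Delta Q_t\|+O(1/t)$. By convexity of the square,

$$e_{t+1}^2\le\theta e_t^2+C\mathcal E_t+O(t^{-2}).\tag{23}$$

**3. Absorption.** Summing (22) and (23) yields

$$\sum_{t=t_0}^N\mathcal E_t\le O(1)+C\tau\sum_{t=t_0}^Ne_t^2,\qquad\sum_{t=t_0}^Ne_t^2\le O(1)+C\sum_{t=t_0}^N\mathcal E_t.$$

The additive terms are bounded in $N$, and the constants $C$ do not depend on $\eta$. Once $C^2\tau\le1/2$, both sums are bounded. Equation (20) then gives $Q_t-q\in\ell^2$. For $i\notin T$, the bracket in (21) tends to $e^{k\eta\varsigma_i}-1>0$, so summability of $\iota_t$ gives $y_{i,t}\in\ell^1$. □

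## E Telescoping the Filters

*Proof of Theorem 2.* Write $a_t\equiv b_t$ if $a_t-b_t$ is the sum of an $\ell^1$ sequence and the increment $\Delta\phi_t$ of an $\ell^2$ sequence. This relation respects linear combinations with constant coefficients. If $a_t-a\in\ell^2$ for a constant $a$, two rules hold:

- $a_{t+1}\equiv a_t$.
- A function that is $C^2$ near $a$, evaluated at $a_t$, may be replaced by its first-order Taylor polynomial at $a$.

By Lemma 9 and (19), these rules apply to $(\alpha_t,\zeta_t,G_t,Q_t,\delta_t)$, with limit $(q,|q|,q,q,0)$.

**1. The moments.** Work in one coordinate. The recurrences (15) give

$$\alpha_t\equiv\rho_1(\alpha_t-\delta_tq)+(1-\rho_1)G_t,\qquad\zeta_t^2\equiv\rho_2(\zeta_t^2-2\delta_tq^2)+(1-\rho_2)G_t^2.$$

From (19), $G_t\equiv Q_t+\kappa_2\delta_tq$ and $G_t^2\equiv Q_t^2+2\kappa_2\delta_tq^2$. Solving for the moments,

$$\alpha_t\equiv Q_t-(\kappa_1-\kappa_2)\delta_tq,\qquad\zeta_t^2\equiv Q_t^2.$$

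Linearize the second relation and multiply by $\frac12\operatorname{sign}q$ to get $q(\zeta_t-|q|)\equiv|q|(Q_t-q)$. When $q=0$, this holds trivially.

**2. The update.** Bias correction contributes a summable error, so

$$\begin{aligned}\frac{h_t}\sigma\equiv\frac{\alpha_t}{1+\zeta_t}&\equiv u+\frac{\alpha_t-q}{1+|q|}-\frac{q(\zeta_t-|q|)}{(1+|q|)^2}\\&\equiv\big(1-(\kappa_1-\kappa_2)\delta_t\big)u+\frac{Q_t-q}{(1+|q|)^2}.\end{aligned}$$

By (13), the coefficient of $u$ is exactly $\Delta s_t/\tau$. In vector form,

$$\Delta w_t\equiv u\,\Delta s_t+\tau H^{-1}(Q_t-q).$$

Equations (2)–(4) also give the identity

$$\log\hat\epsilon_t=\log(\epsilon_0/\sqrt{A_2})-rs_t+\Lambda\log(1+S_t/s_0)+\kappa_2\delta_t.\tag{24}$$

Hence $\Delta\log\hat\epsilon_t\equiv-r\Delta s_t+\Lambda/t$, and $\Delta x_t\equiv\tau H^{-1}(Q_t-q)+\Lambda u/(rt)$.

By Lemma 9, $\nabla f(x_t)=q-\sum_{i\in T}y_{i,t}z_i$ differs from $q-Q_t$ by an $\ell^1$ sequence, and it lies in $\ell^2$. Moreover, $\Delta s_t=\tau+O(1/t)$ and $\Delta s_t/s_t=1/t+O(t^{-2}\log t)$. Therefore

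$$\Delta x_t\equiv\Delta s_t\Big[-H^{-1}\nabla f(x_t)+\frac{\Lambda u}{rs_t}\Big].\tag{25}$$

**3. Interpolation.** Let $\phi_t\in\ell^2$ be the sequence whose increment is implicit in (25). Let $X$ interpolate the nodes $(s_t,x_t-\phi_t)$ linearly, and set $\bar X=x_t$ on $[s_t,s_{t+1})$. Since $\Delta s_t\to\tau>0$, sequences in $\ell^1$ or $\ell^2$ define step functions in $L^1$ or $L^2$. On each cell,

$$\frac1{s_t}-\frac1s=O(s^{-2}),\qquad\|X-\bar X\|\le\|\Delta x_t\|+\|\phi_t\|+\|\phi_{t+1}\|.$$

This proves (9) and (10).

Finally, $W-X$ interpolates the values $\phi_t-(u/r)\log\hat\epsilon_t$. By (24), these equal $(s_t-\frac\Lambda r\log s_t)u$ plus a convergent sequence. Linear interpolation on a bounded mesh reproduces $s$ exactly and $\log s$ up to $o(1)$, which proves the last assertion. □

## F Comparison and Logarithmic Drift

### F.1 The comparison lemma

*Proof of Lemma 3.* For any fixed vector $y$,

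$$\frac12\frac d{ds}\|Y-y\|_H^2=\sum_ia_iz_i^\top(\bar Y-y)+(Y-\bar Y)^\top\sum_ia_iz_i+(Y-y)^\top E.\tag{26}$$

The middle term is integrable by Cauchy–Schwarz. Take $y=0$ and put $U(s)=\max_{[s_*,s]}\|Y\|_H$. Integration gives $U^2=O\big(1+\int_{s_*}^sb+U\big)$, which proves the growth bound.

Now let $b\in L^1$. Then $Y$ is bounded, so the last term of (26) is integrable. With $y=0$, (26) shows that $\int_{s_*}^s\sum_i(b-a_iz_i^\top\bar Y)$ is bounded. Each summand is nonnegative, so each $a_iz_i^\top\bar Y$ belongs to $L^1$.

Next let $y$ be a cluster point of $Y$. For all $x$ in some neighborhood of $y$,

$$|z_i^\top(x-y)|\le|z_i^\top x|\qquad\text{for every }i\in T.$$

Indeed, this is an equality when $z_i^\top y=0$, and it follows from continuity for each of the finitely many other rows. Recall that $\bar Y-Y\to0$. There is thus a radius $\varrho>0$ such that, at late times with $\|Y-y\|_H\le\varrho$, the first sum in (26) is at most $\sum_i|a_iz_i^\top\bar Y|$. At those times,

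$$\frac d{ds}\|Y-y\|_H^2\le\varphi$$

for a fixed nonnegative $\varphi\in L^1$. Given $0<\varrho'<\varrho$, choose a late time $s'$ with $\|Y(s')-y\|_H^2+\int_{s'}^\infty\varphi<\varrho'^2$. After $s'$, the distance $\|Y-y\|_H$ can never reach $\varrho'$. Hence $Y\to y$. □

### F.2 Test paths

**Lemma 10** (Comparison with a prescribed path)**.** *Let $\Pi$ be a $C^1$ path with $\Pi'=O(1/s)$. Suppose that continuous functions $\tilde P_i\ge0$ satisfy, on a tail,*

$$q+H\Big(\Pi'-\frac{\Lambda u}{rs}\Big)=\sum_{i\in T}\tilde P_iz_i.\tag{27}$$

*Put $P_i=\omega_ie^{-z_i^\top\Pi}$ and $b=\sum_{i\in T}(P_i-\tilde P_i)^2/P_i$. Then the path $X$ of Theorem 2 satisfies $\|X-\Pi\|^2=O\big(1+\int_{s_*}^sb\big)$. If $b\in L^1$, then $X-\Pi$ converges.*

*Proof.* We apply Lemma 3 with $Y=X-\Pi$, $\bar Y=\bar X-\Pi$ and $a_i=P_ie^{-z_i^\top\bar Y}-\tilde P_i$. Its differential equation follows from (9) and (27), and $\sum_ia_iz_i=-\nabla f(\bar X)+O(1/s)$ belongs to $L^2$. The bound $a_iz_i^\top\bar Y\le b$ follows by taking $x=z_i^\top\bar Y$ and $\nu=1-\tilde P_i/P_i$ in

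$$x(e^{-x}-1+\nu)\le\nu^2\qquad(x\in\mathbb R,\ \nu\le1).$$

To verify this inequality for $x\le0$, note that the left side is at most $\nu x-x^2$. For $x>0$, put $x'=x/(1+x)$. Since $e^{-x}\le1-x'$, the left side is at most $x'\cdot\frac{\nu-x'}{1-x'}$. This is nonpositive if $x'\ge\nu$. Otherwise both factors lie in $[0,\nu]$. □

*Proof of Proposition 4.* Let $c_1=c_{r,\Lambda}+\Lambda u/r$, so that $Z_Jc_1=0$ and $Z_{T\setminus J}\,c_1\ge\mathbf 1$. The KKT conditions for (6) give $Hc_{r,\Lambda}=\sum_{i\in T}\mu_iz_i$. For $i\in T\setminus J$ we have $\mu_i\ge0$, with $\mu_i=0$ unless $z_i^\top c_1=1$. Take $x^0$ and $p$ from Lemma 6, and set

$$\Pi=x^0+c_1\log s,\qquad\tilde P_i=p_i+\mu_i/s.$$

Then (27) holds and $\tilde P_i\ge0$ on a tail. Each row contributes $O(1/s)$ to $b$:

- If $i\in J$, then $P_i=p_i>0$ and the contribution is $O(s^{-2})$.
- If $i\notin J$ and $\mu_i=0$, the contribution is $P_i=O(1/s)$.
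- If $i\notin J$ and $\mu_i>0$, both $P_i$ and $\tilde P_i$ are positive multiples of $1/s$.

Lemma 10 gives $X=c_1\log s+O(\sqrt{\log s})$. The last assertion of Theorem 2 turns this into (11). □

This completes the proof of Theorem 1.

## G Recovering the Finite Hierarchy

*Proof of Proposition 5.* We repeat the static construction of Lemma 6 and then apply Lemma 10 once. The programs are those of Anonymous (2027).

**1. Coefficients.** Start from $J_0=\mathcal A_1=J$ and $\mathcal B_1=T\setminus J$. Put $\bar u_1=\Lambda u/r$, and $\bar u_j=0$ for $j\ge2$. At level $j\ge1$, define

$$c_j=\operatorname*{arg\,min}_c\|c-\bar u_j\|_H^2\quad\text{subject to}\quad Z_{\mathcal A_j}c=0,\quad Z_{\mathcal B_j}c\ge\mathbf 1.$$

For $j=1$, this is the vector $c_1$ used above. Let $T_j=\{i\in\mathcal B_j:z_i^\top c_j=1\}$. A level-$j$ multiplier is a vector $\mu$ supported on $\mathcal A_j\cup T_j$ and nonnegative on $T_j$, with $Z^\top\mu=H(c_j-\bar u_j)$. Let $J_j\subseteq T_j$ consist of the rows on which some such multiplier is positive. By averaging, choose one, $\bar\mu^j$, that is positive on all of $J_j$. Set

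$$\mathcal A_{j+1}=\mathcal A_j\cup J_j,\qquad\mathcal B_{j+1}=T_j\setminus J_j,$$

and stop at the first $M\ge1$ with $\mathcal B_{M+1}=\varnothing$.

Each new program is feasible. Otherwise Farkas' lemma, as in Lemma 6, would perturb $\bar\mu^j$ into a multiplier that is positive somewhere on $\mathcal B_{j+1}$. For $j\ge2$ and $\mathcal B_j\ne\varnothing$, we have $0<\|c_j\|_H^2=\sum_{i\in J_j}\bar\mu_i^j$. Thus $J_j\ne\varnothing$, the sets $\mathcal B_j$ shrink strictly, and $M$ is finite.

**2. The constant term.** Start with $x^0$ and $\mu^0=p$ from Lemma 6. For $j\ge1$, let $x^j$ minimize

$$\sum_{i\in J_j}\big(\omega_ie^{-z_i^\top x}+\bar\mu_i^jz_i^\top x\big)\qquad\text{over }x\in x^{j-1}+\ker Z_{\mathcal A_j}.$$

A minimizer exists by coercivity in $Z_{J_j}x$. By stationarity, replacing $\bar\mu_i^j$ with $\omega_ie^{-z_i^\top x^j}$ on $J_j$ changes $Z^\top\bar\mu^j$ by a combination of rows in $\mathcal A_j$. The coefficients of those rows are unconstrained, so some level-$j$ multiplier $\mu^j$ takes these new values on $J_j$. Later levels preserve the margins of $J_j$. Hence $\mu_i^j=\omega_ie^{-z_i^\top x^M}$ for $i\in J_j$ and $0\le j\le M$.

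**3. Comparison.** Note that $L_0'=1$ and $L_j'=1/(L_0\cdots L_{j-1})$. The choice

$$\Pi=x^M+\sum_{j=1}^Mc_jL_j,\qquad\tilde P_i=\sum_{j=0}^M\mu_i^jL_j'$$

satisfies (27).

Let $i\in J_j$. Then $z_i^\top c_l$ equals one for $1\le l\le j$ and zero for $l>j$, while $\mu_i^l=0$ for $l<j$. Therefore $P_i=\mu_i^jL_j'$ and $\tilde P_i=P_i(1+O(1/L_j))$. In particular, $\tilde P_i$ is eventually positive, and the row contributes the integrable term $O(L_j'/L_j^2)$ to $b$.

Every other tight row has $\tilde P_i=0$ and lies in $\mathcal B_j\setminus T_j$ for some $j$. It satisfies $z_i^\top c_l=1$ for $l<j$ and $z_i^\top c_j>1$. Its contribution is $P_i=O(L_{j-1}'L_{j-1}^{-1-\nu})$ for some $\nu>0$, which is also integrable.

By Lemma 10, $X-\Pi$ converges, and Theorem 2 gives (12). The construction of $M$ and the $c_j$ used only $(r,\Lambda)$ and the learning problem. □
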